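# Deep ReLU Networks Have Poisson Polytopes: A Smoothed Analysis for Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network cuts its input space into convex polytopes. Experiments show that these polytopes have few faces, and that the histogram of face numbers changes little with width, depth or training. Existing theorems on this histogram concern only its mean. We determine its asymptotic law for arbitrary weights. Add a small Gaussian noise to the biases of a network in which no neuron dominates its layer. We prove that the polytope containing a given input has asymptotically the combinatorial law of the zero cell of a Poisson hyperplane tessellation, whose directions are read off from the neuron gradients. The histogram of shapes is that of the corresponding typical cells. In input dimension $d$, the average number of faces therefore tends to $2d$, and the polytope of an input has $O(d^2\log 2d)$ faces. Its expected number of vertices never exceeds, asymptotically, a value attained at Gaussian initialization. The results for a given input allow superpolynomial depth and need no Lipschitz bound.

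**Impact Statement.** Simple polytopes have been observed in trained networks, but explaining them seemed to require an analysis of training. We show that, after a small perturbation, they occur however the weights were found. The law behind them is classical, so results from stochastic geometry become results about deep networks.

## I. Introduction

A feedforward ReLU network is affine on each cell of a partition of its input space into convex polytopes. Much is known about the number of cells. It can grow exponentially with depth [3], yet it is far smaller at random initialization [4].

Fan et al. [1] turned from number to shape. One polytope can have as many faces as the network has neurons, but those in their experiments had few faces, both before and after training. They asked whether simplicity after training can be proved. Gaines and Bi [2] later observed that the histogram of face numbers peaks near $2d$, and that polytopes containing data have more faces than average.

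The available theory leaves most of this unexplained. A bound on the average over all polytopes says nothing about the polytope containing a given input, and it does not identify the histogram. Calculations at initialization use independence of the weights, which training destroys. What is the law of the polytopes when nothing is known about how the weights were obtained?

We answer this question by smoothed analysis: the parameters are arbitrary, and the biases receive a small independent noise. We make three contributions.

- **A universal law.** The polytope of an input follows the law of a Poisson zero cell, and the histogram follows that of a Poisson typical cell (Theorems 2 and 3). Architecture and training enter only through an explicit measure on directions at each input.
- **Simplicity for arbitrary weights.** The polytope of an input has $O(d^2\log 2d)$ faces (Theorem 1). These results assume that each layer spreads its gradient over many neurons near their thresholds. This is automatic for networks with bounded norms and activations whose weights are also perturbed (Theorem 4). At fixed depth we obtain the histogram of a single network (Theorem 5).
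- **An extremal property of initialization.** Asymptotically, no choice of weights gives more vertices in expectation than Gaussian initialization gives at the origin (Corollary 1).

## II. Related Work

**Studies on the shapes of polytopes.** The cells of a hyperplane arrangement have at most $2d$ faces on average [5]. Fan et al. [1] give bounds of this kind for one hidden layer, planar inputs and zero biases, and they model training by a low-rank assumption. Gaines and Bi [2] state the bound $2d$ for the average over all of $\mathbb R^d$ in generic deep networks. They prove convergence to $2d$ for one hidden layer and observe it for deep networks. We use none of these bounds.

**Random networks.** Hanin and Rolnick [4] bound the expected number of polytopes by using the densities of the biases. Özkan and Hirsch [7] compute the asymptotic boundary measure at Gaussian initialization. Our noise model is that of Patel and Montúfar [6], who use it to study the density of boundaries in trained networks. These works do not determine shapes.

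**Stochastic geometry and smoothed analysis.** The facts about Poisson tessellations that we use are classical [8], and Poisson limits of cells are known for independent, identically distributed hyperplanes [9]. In a deep network the boundaries are bent and dependent, and their directions depend on earlier activations. Smoothed analysis is due to Spielman and Teng [10], and Kelner and Spielman [11] perturb only the right-hand sides of a linear program. The radius estimate in Lemma 2 is close in spirit to the embeddings of Woodruff and Zhang [12].

## III. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\hat v=v/|v|$, and $[u]$ for the point mass at $u$. Positive constants $c,C$ depend only on quantities declared fixed. The parameter $\kappa$ below is always assumed large in terms of those quantities.

**Definition 1 (Smoothed network).** The network has input $x\in\mathbb R^d$ and hidden neurons $1,\dots,N$, listed layer by layer in $L$ layers. Their pre-activations are
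$$z_j(x)=a_j\cdot x+\sum_i w_{ji}\,z_i(x)^+ +b_j+\sigma\xi_j, \tag{1}$$
where $w_{ji}=0$ unless $i$ lies in an earlier layer than $j$. The $\xi_j$ are independent standard Gaussians and $\sigma>0$. All other parameters are deterministic, and for some $M\ge1$,
$$\sum_j w_{ji}^2\le M^2\quad\text{for every }i .$$

Skip connections and shared weights are allowed. The restriction of such a network to an affine cross-section is again of this form.

**Preliminary 1 (Polytopes).** A polytope of the network is the closure of a nonempty set on which all $z_j$ have prescribed strict signs. It may be unbounded. A fixed $x$ almost surely lies in the interior of one polytope $R(x)$. With $s_j=\operatorname{sign}z_j(x)$ and $g_j=\nabla z_j(x)$,
$$R(x)=\{x+y:\ -s_j\,g_j\cdot y\le |z_j(x)|\ \text{ for all }j\}. \tag{2}$$
Each $g_j$ is determined by the signs in earlier layers.

As in [1], a *face* is a facet. We write $f$ for the number of faces and $f_k\le f^d$ for the number of $k$-dimensional faces. The *type* $\tau$ of a polytope is its combinatorial type.

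**Definition 2 (Spread inputs).** Given $\kappa$, put $\delta=\sigma/(M\sqrt\kappa)$. Let $S=\{j:|z_j(x)|<\delta\}$, let $S_l$ be its part in layer $l$, and put
$$\|y\|_l=\tfrac12\sum_{j\in S_l}|g_j\cdot y|,\qquad \|y\|=\sum_l\|y\|_l .$$
The input $x$ is *spread* if $\|\cdot\|$ is a norm and
$$|g_j\cdot y|\le\|y\|_l/\kappa\quad\text{for all $y$, all $l$, and all $j$ in layer $l$.} \tag{3}$$
The *direction measure* at $x$ is
$$\nu_x=\frac1{2\delta}\sum_{j\in S}|g_j|\,\big([\hat g_j]+[-\hat g_j]\big),$$
where zero gradients are omitted.

Both (3) and $\nu_x$ depend only on the pre-activations and their gradients at $x$.

**Preliminary 2 (Poisson hyperplane tessellations).** Let $\nu$ be a finite even measure on the unit sphere, not concentrated on a great subsphere, with total mass $|\nu|$. A Poisson process of pairs $(u,t)$, $t\ge0$, with intensity $\nu\otimes dt$ defines hyperplanes $\{u\cdot y=t\}$. The *zero cell* $Z_\nu$ is the cell containing the origin. Almost surely it is a bounded simple polytope, touched only by the hyperplanes of its faces. Put
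$$p_\tau(\nu)=\mathbb P(Z_\nu\text{ has type }\tau),\qquad \lambda(\nu)=\mathbb E\,[1/\operatorname{vol}Z_\nu].$$
The *typical cell* is obtained, up to translation, by weighting the law of $Z_\nu$ by $1/(\lambda(\nu)\operatorname{vol}Z_\nu)$. Let $\bar p_\tau(\nu)$ be the probability that it has type $\tau$. We use the following facts [8, Sections 10.3 and 10.4].

- **(P1)** The typical cell has $\mathbb Ef_k=2^{d-k}\binom dk$.
- **(P2)** Its inradius is exponentially distributed with rate $|\nu|$.
- **(P3)** $\lambda(\nu)$ is the volume of the convex body with support function $\frac14\int|u\cdot y|\,d\nu(u)$.
- **(P4)** $2^d\le\mathbb Ef_0(Z_\nu)\le 2^{-d}d!\,\omega_d^2$, where $\omega_d$ is the volume of the unit ball. Uniform $\nu$ attains the upper bound, which comes from the Blaschke–Santaló inequality.

## IV. Construction of Complicated Polytopes

Two examples show that our conclusions are not deterministic facts about ReLU networks.

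- **The average number of faces in a window.** Let $d=3$, and take the first-layer neurons $(x_a-i)^+$ for $a=1,2,3$ and $i=0,\dots,k$. On $[0,k]^3$, a second-layer neuron can have pre-activation $\sum_a\operatorname{dist}(x_a,2\mathbb Z)-3/2$. It cuts every unit cube along a hexagon. Hence every polytope in this window has $7>2d$ faces.

- **The amount of noise.** Let $d=2$, $L=1$, $N=n$, $0<\epsilon\le1/2$ and $k=\lfloor n^{\epsilon/3}\rfloor$. Give $k$ neurons equally spaced unit weight vectors and bias $1/n$. Give the others the two coordinate vectors alternately, with biases $3/n,4/n,\dots$. Without noise, $R(0)$ is a regular $k$-gon. Its faces survive bias changes smaller than $c/(nk^2)$, so they survive noise $\sigma=n^{-1-\epsilon}$ with high probability.

  Now take $\sigma=n^{-1+\epsilon}$, $M=1$ and $\kappa=n^{\epsilon/2}$. By the Chernoff bound, with high probability $S$ contains at least $cn^{3\epsilon/4}$ neurons of each coordinate direction, so the origin is spread. Theorem 1 then leaves only $O(1)$ faces. In this example the theorem applies down to the optimal noise level $n^{-1+o(1)}$.

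## V. Deep ReLU Networks Have Poisson Polytopes

### A. The Polytope of an Input

**Theorem 1 (Few faces).** *Let $\kappa$ exceed an absolute constant, and let $d\le\sqrt\kappa$ and $N\le e^{\sqrt\kappa}$. For every smoothed network, every $x$, and $0\le t\le\kappa^{2/3}$,*
$$\mathbb P\Big(x\text{ is spread and }f(R(x))>18d\,\big(d\log(17d)+t\big)\Big)\le3e^{-t}.$$

**Theorem 2 (Poisson law).** *Fix $d$ and $q\ge0$. There is a function $\varepsilon(\kappa)\to0$ such that, for every smoothed network with $N\le e^{\sqrt\kappa}$ and every $x$,*
$$\sum_\tau f(\tau)^q\,\Big|\mathbb P\big(x\text{ is spread},\ R(x)\text{ has type }\tau\big)-\mathbb E\big[\mathbf 1_{\{x\text{ is spread}\}}\,p_\tau(\nu_x)\big]\Big|\le\varepsilon(\kappa).$$

Depth enters both theorems only through the condition on $N$.

### B. The Histogram

Let $\Omega$ be a cube and $\Omega'$ its set of spread points. We count each polytope by the fraction of its volume in $\Omega'$. The histogram and its Poisson prediction are
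$$H(\tau)=\sum_{R\text{ of type }\tau}\frac{\operatorname{vol}(R\cap\Omega')}{\operatorname{vol}R},\qquad H^*(\tau)=\int_{\Omega'}\lambda(\nu_x)\,\bar p_\tau(\nu_x)\,dx .$$
Put $\Lambda=\sum_\tau\mathbb EH^*(\tau)$.

**Theorem 3 (Histogram).** *Fix $d$, $q$ and $\Omega$. There is a function $\varepsilon(\kappa)\to0$ such that every smoothed network with $|a_j|\le NM$ for all $j$ and $\big(2NM(1+1/\sigma)\big)^L\le e^{\sqrt\kappa}$ satisfies*
$$\sum_\tau f(\tau)^q\,|\mathbb EH(\tau)-\mathbb EH^*(\tau)|\le\varepsilon(\kappa)\Lambda+e^{-\sqrt\kappa},$$
$$\sum_{f(\tau)\ge k}\mathbb EH(\tau)\le Ce^{-ck}\Lambda+e^{-\sqrt\kappa}\quad\text{for all }k.$$

If $\Lambda\ge1$, then by (P1) the expected histogram has mean face number $2d+o(1)$ and mean vertex number $2^d+o(1)$.

### C. Training

Consider a fully connected network of width $n$ with all hidden parameters perturbed:
$$z^l=W^lh^{l-1}+b^l+\sigma\xi^l,\qquad W^l=W_*^l+\frac{\sigma}{\sqrt n}\,\Xi^l,\qquad h^l=(z^l)^+,\qquad h^0=\sqrt n\,x. \tag{4}$$
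The entries of all $\Xi^l$ and $\xi^l$ are independent standard Gaussians. The parameters $W^l_*,b^l$ may come from any training procedure, subject to
$$\|W_*^l\|_{\rm op}\le K,\qquad |b^l|\le K\sqrt n .$$
Put $M=K+3\sigma+1$. Except with probability $Le^{-cn}$, all $\|W^l\|_{\rm op}\le M$. Given such weights, (4) is a smoothed network.

**Theorem 4 (Spread is automatic).** *Fix $d,K,K',\sigma$. There is $c_0>0$ such that, with $\kappa=c_0n^{1/3}$, for large $n$, every depth $L$ and every $x$,*
$$\mathbb P\big(|h^l(x)|\le K'\sqrt n\text{ for all }l<L,\text{ but $x$ is not spread}\big)\le Le^{-cn^{5/6}}.$$

Thus, at inputs with bounded activations, Theorems 1 and 2 apply up to depth $\exp(n^{1/7})$, and Theorem 3 up to depth $n^{1/7}$. At fixed depth no further hypothesis is needed, and the law holds for a single network.

**Theorem 5 (A single network).** *Fix $d,K,\sigma,L,q$ and $\Omega$. Let $G(\tau)$ be the number of polytopes of type $\tau$ of the network (4) contained in $\Omega$. As $n\to\infty$, uniformly in the parameters $W^l_*,b^l$,*
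$$\mathbb E\sum_\tau f(\tau)^q\,|G(\tau)-H^*(\tau)|=o(n^d).$$
*With probability tending to one, $\Omega$ contains at least $cn^d$ polytopes, and none of them has more than $C\log n$ faces. Their average number of $k$-dimensional faces tends to $2^{d-k}\binom dk$ in probability.*

### D. Initialization

**Corollary 1 (Gaussian initialization is extremal).** *In Theorem 2, let $\kappa\to\infty$ with $\mathbb P(x\text{ is spread})$ bounded away from zero. Then*
$$2^d-o(1)\le\mathbb E\big[f_0(R(x))\mid x\text{ is spread}\big]\le2^{-d}d!\,\omega_d^2+o(1).$$
*The upper bound is attained at $x=0$ by Gaussian initialization, that is, by (4) with $W_*^l=0$, $b^l=0$ and $L$ fixed.*

On a planar cross-section, the limiting expected number of faces thus lies between $4$ and $\pi^2/2\approx4.93$. For $d=3$, simple polytopes have $f=2+f_0/2$, so it lies between $6$ and $2+2\pi^2/3\approx8.58$. The lower ends are the averages over all polytopes, which agrees with the observation in [2] about polytopes that contain data.

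## VI. Theoretical Explanation

**Geometric heuristics.** Changing one bias can move later boundaries by an amount exponential in the depth. We therefore use the pre-activations at $x$ as coordinates. Moving one of them while holding the others fixed involves only that neuron's outgoing weights. So, given the signs and the large pre-activations, the small ones should be nearly independent and uniform. The signs fix all directions in (2), and a neuron near its threshold takes either sign with nearly equal probability. This suggests nearly independent offsets and nearly symmetric directions. Lemma 1 proves both.

### A. Reduction to a Regular System

Put $\theta=\kappa^{-1/8}$.

**Definition 3.** A *regular system* consists of finitely many deterministic vectors $v_j\in\mathbb R^d$ and random numbers $t_j\in[0,1]$ such that $\|y\|=\frac12\sum_j|v_j\cdot y|$ is a norm and:

- **(R1)** $|v_j\cdot y|\le\|y\|/\kappa$ for all $j$ and $y$.
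- **(R2)** For every $m$ and every $\varphi(v)=\max(0,v\cdot y_1,\dots,v\cdot y_m)$,
$$\Big|\sum_j\big(\varphi(v_j)-\varphi(-v_j)\big)\Big|\le9m\theta\sum_{k=1}^m\|y_k\|.$$
- **(R3)** Given the earlier $t_i$, each $t_j$ has a density on $[0,1]$ with values in $[1-\theta,1+\theta]$.

Its *cell* is $Z=\{y:v_j\cdot y\le t_j\text{ for all }j\}$. We write $B$ for the unit ball of the norm, $\mathcal E$ for the event $Z\subset\operatorname{int}(\kappa B)$, and $\nu=\frac12\sum_j|v_j|([\hat v_j]+[-\hat v_j])$.

Now fix a smoothed network and an input $x$. Put $v_j=-s_jg_j$ and $t_j=|z_j(x)|/\delta$. Let $\mathcal G$ be the $\sigma$-field generated by all signs, the set $S$, and the values $z_j(x)$ for $j\notin S$. The gradients, $\nu_x$, and the event that $x$ is spread are $\mathcal G$-measurable.

**Lemma 1.** *Let $d\le\sqrt\kappa$ and $N\le e^{\sqrt\kappa}$. There are a $\mathcal G$-measurable event $A\subset\{x\text{ is spread}\}$ and variables $(t'_j)_{j\in S}$, on an enlarged probability space, such that:*

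1. *on $A$, the system $(v_j,t'_j)_{j\in S}$ is regular given $\mathcal G$;*
2. *$\mathbb P(\{x\text{ is spread}\}\setminus A)+\mathbb P(t'\ne t\text{ on }S)\le\exp(-\kappa^{2/3})$;*
3. *on $A\cap\{t'=t\}\cap\mathcal E$ we have $R(x)=x+\delta Z$, where $Z$ is the cell of this system.*

*Proof.* **Offsets.** The vector $z=z(x)$ has density $\rho(z)\propto\exp(-\frac12\sum_j\xi_j(z)^2)$, where $\xi_j(z)$ is obtained by solving (1). Inside each orthant,
$$\partial_i\log\rho=-\frac1\sigma\Big(\xi_i-\mathbf 1_{\{z_i>0\}}\sum_jw_{ji}\xi_j\Big).$$
Hence $\delta|\partial_i\log\rho|\le Y_i/\sqrt\kappa$, where $Y_i=|\xi_i|+|\sum_jw_{ji}\xi_j|/M$. Both terms of $Y_i$ are absolute values of centered Gaussians of variance at most one, so $\mathbb Ee^{Y_i^2/16}\le\sqrt2$.

Let $\mathcal F_i$ be generated by $\mathcal G$ and $z_1,\dots,z_{i-1}$. For $i\in S$, let $\rho_i$ be the density of $t_i$ given $\mathcal F_i$. It is obtained by integrating $\rho$ over the later coordinates in $S$, which range over a fixed cube inside one orthant, and normalizing. As a continuous density on $[0,1]$, it takes the value $1$. Differentiating under the integral gives
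$$\sup|\rho_i-1|\le\int_0^1|\rho_i'|\le\frac{\mathbb E[Y_i\mid\mathcal F_i]}{\sqrt\kappa}.$$
By the inequalities of Jensen and Markov, the right side exceeds $\theta$ for some $i$ with probability at most $\sqrt2\,Ne^{-\kappa^{3/4}/16}$.

Go through $S$ in order, and put $t'_i=t_i$ until the first index with $\sup|\rho_i-1|>\theta$. From that index on, use fresh uniform variables. Whether this switch has occurred is determined by $\mathcal G$ and the earlier $t'_j$. So $t'$ satisfies (R3).

**Signs.** Fix a layer $l$. Condition on the earlier layers and on $|z_j|$ for all $j$ in layer $l$. This fixes $S_l$, the gradients in layer $l$, and the means $\bar z_j=z_j-\sigma\xi_j$. The signs in the layer are then independent, with $\mathbb Es_j=\tanh(\bar z_j|z_j|/\sigma^2)$.

Suppose that (3) holds in layer $l$ and that $|\bar z_j|\le2\sigma\kappa^{3/8}$ for all $j\in S_l$. Both conditions are determined by the conditioning. The second holds in every layer unless $\max_j|\xi_j|>\kappa^{3/8}$, an event of probability at most $2Ne^{-\kappa^{3/4}/2}$. It gives $|\mathbb Es_j|\le2\theta$ on $S_l$.

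Take $y_1,\dots,y_m$ with $\|y_k\|_l\le1$, and put $c_j=\varphi(g_j)-\varphi(-g_j)$. Then $|c_j|\le1/\kappa$ and $\sum_{S_l}|c_j|\le2m$. The contribution of layer $l$ to the sum in (R2) is $-\sum_{S_l}s_jc_j$, whose mean has absolute value at most $4m\theta$. By Hoeffding's inequality, its absolute value exceeds $5m\theta$ with probability at most $2e^{-m\kappa^{3/4}/4}$.

The unit ball of the seminorm $\|\cdot\|_l$ has a $\theta$-net with at most $(3/\theta)^d$ points. Replacing each $y_k$ by a nearby net point changes the contribution by at most $4m\theta$. Take a union bound over $m$ and all $m$-tuples of net points, and use homogeneity. Except with probability $4e^{-\kappa^{3/4}/5}$, the contribution is at most $9m\theta\max_k\|y_k\|_l$ in absolute value, for all $m$ and all $y_k$. Summing over the layers gives (R2).

**Conclusion.** Let $A$ be the event that $x$ is spread and (R2) holds. Then (R1) follows from (3), and the failure probabilities add up to at most $\exp(-\kappa^{2/3})$. For $j\notin S$ we have $t_j\ge1$, while (3) gives $|v_j\cdot y|<1$ on $\operatorname{int}(\kappa B)$. These constraints are therefore redundant on $\mathcal E$, and (2) gives the last claim. ∎

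### B. Bound on the Number of Faces

**Lemma 2.** *For a regular system, $0<r\le\kappa$ and $k\ge0$,*
$$\mathbb P\big(Z\not\subset\operatorname{int}(rB)\big)\le(17d)^de^{-r/3},\qquad \mathbb P\big(Z\subset rB,\ f(Z)\ge k\big)\le e^{5dr-k}.$$
*Both bounds also hold for $Z_\nu$, for every $r>0$ and without (R1)–(R3).*

*Proof.* Put $\beta_j=\max_{y\in B}|v_j\cdot y|$. By Auerbach's lemma there is a basis $e_1,\dots,e_d$ with $\|e_i\|=1$ in which every point of $B$ has coordinates in $[-1,1]$. Hence
$$\sum_j\beta_j\le\sum_{i,j}|v_j\cdot e_i|=2d.$$
By (R2) with $m=1$, we have $\sum_j(v_j\cdot y)^+\ge\frac78\|y\|$.

Take a $1/(8d)$-net of the unit sphere of $\|\cdot\|$ with at most $(17d)^d$ points. If $Z\not\subset\operatorname{int}(rB)$, then $Z$ contains a point of norm $r$. So for some net point $y$,
$$t_j\ge rc_j\ \text{ for all }j,\qquad\text{where } c_j=\big(v_j\cdot y-\beta_j/(8d)\big)^+.$$
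Here $\sum_jc_j\ge\frac58$, and $rc_j\le1$ by (R1). By (R3), this event has probability at most $\prod_j(1-\frac34rc_j)\le e^{-r/3}$.

If $Z\subset rB$, then $f(Z)\le X:=\#\{j:t_j\le r\beta_j\}$. By (R3),
$$\mathbb Ee^X\le\prod_j\big(1+\tfrac54(e-1)r\beta_j\big)\le e^{5dr},$$
which gives the second bound.

Finally, $Z_\nu$ has the law of
$$\{y:\ \pm v_j\cdot y\le\gamma_j^\pm\text{ for all }j\}, \tag{5}$$
where the $\gamma_j^\pm$ are independent exponentials of rate $1/2$. The same two computations apply to (5), with no restriction on $r$. ∎

*Proof of Theorem 1.* Combine Lemmas 1 and 2 with $r=3(d\log(17d)+t)\le\kappa$ and $k=6dr$. Each of the three failure probabilities is at most $e^{-t}$. ∎

### C. The Poisson Limit

**Lemma 3.** *Fix $d$ and $q$, and put $a=1/(4d)$. Every regular system satisfies*
$$\mathbb P(\mathcal E,\ f(Z)\ge k)\le Ce^{-ck},\qquad \mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\frac{f(Z)^q}{\operatorname{vol}Z}\Big)^{1+a}\Big]\le C\lambda(\nu)^{1+a}. \tag{6}$$
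*The same bounds hold for $Z_\nu$, without $\mathcal E$ and without (R1)–(R3). Moreover, uniformly over regular systems as $\kappa\to\infty$,*
$$\sum_\tau f(\tau)^q\,\big|\mathbb P(\mathcal E,\ Z\text{ has type }\tau)-p_\tau(\nu)\big|=o(1), \tag{7}$$
$$\sum_\tau f(\tau)^q\,\Big|\mathbb E\frac{\mathbf 1_{\{\mathcal E,\ Z\text{ has type }\tau\}}}{\operatorname{vol}Z}-\lambda(\nu)\bar p_\tau(\nu)\Big|=o(\lambda(\nu)). \tag{8}$$

*Proof.* By (5), all claims are invariant under linear changes of coordinates. Using an Auerbach basis, assume $|y|_\infty\le\|y\|\le|y|_1$. Then $|\nu|\le2d$ and $|v_j|\le\sqrt d/\kappa$, and (P3) gives $c\le\lambda(\nu)\le C$.

**Moments.** The tail bound follows from Lemma 2, with $r=\min(\kappa,k/(10d))$ for $Z$ and $r=k/(10d)$ for $Z_\nu$. By (P2), the volume of the typical cell has a bounded moment of order $-2a$. Equivalently,
$$\mathbb E(\operatorname{vol}Z_\nu)^{-1-2a}\le C.$$
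Hölder's inequality now gives (6) for $Z_\nu$.

On $[0,\frac12]$ we have $\frac54t\le1-e^{-2t}$. By (R3) and successive quantile coupling, there are independent exponentials $\gamma_j$ of rate $2$ with $t_j\ge\min(\gamma_j,\frac12)$. Impose the constraints $v_j\cdot y\le\gamma_j$, and independent constraints of the same kind for the vectors $-v_j$. This gives a polytope $Z'$ with the law of $Z_\nu/4$, and $Z'\cap B\subset Z$ by (R1). With $r'=\max_{y\in Z'}\|y\|$, convexity gives
$$\operatorname{vol}Z\ge\operatorname{vol}Z'/\max(1,r')^d.$$
All moments of $r'$ and of $f(Z)\mathbf 1_{\mathcal E}$ are bounded, so Hölder's inequality gives (6) for $Z$.

**Convergence.** Take any sequence of regular systems with $\kappa\to\infty$. It suffices to prove (7) and (8) along a subsequence. We may thus assume that $\sum_j|v_j|[\hat v_j]$ converges weakly to a measure $\mu$.

By (R2), $\int(\varphi(u)-\varphi(-u))\,d\mu=0$ whenever $\varphi$ is the support function of a polytope containing the origin. Differences of such functions are dense among the continuous functions on the sphere, so $\mu$ is even. Hence $\nu\to\mu$ as well. Also $\frac12\int|u\cdot y|\,d\mu\ge|y|_\infty$, so $\mu$ is not concentrated on a great subsphere.

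Let $\chi(u,t)\ge0$ be continuous with compact support. For large $\kappa$, (R3) shows that $\mathbb E\exp(-\sum_j\chi(\hat v_j,t_j/|v_j|))$ lies between the two products
$$\prod_j\Big(1-(1\pm\theta)\,|v_j|\int_0^\infty\big(1-e^{-\chi(\hat v_j,t)}\big)\,dt\Big).$$
Both tend to $\exp(-\iint(1-e^{-\chi})\,d\mu\,dt)$. So the hyperplanes of the system converge in law to the Poisson process with measure $\mu$, as do those defining $Z_\nu$.

By Preliminary 2, the type and volume of the zero cell are almost surely continuous at this limit. Hence the pairs (type, volume) of $Z$ and of $Z_\nu$ have the same limit law. Also $\mathbb P(\mathcal E)\to1$ by Lemma 2. The bounds (6) give uniform integrability, so each term of (7) and (8) tends to zero. Applied with $q+1$, they also make the terms with $f(\tau)>k$ sum to $O(1/k)$. Only finitely many types have at most $k$ faces, which completes the proof. ∎

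*Proof of Theorem 2.* Define the bad event
$$\mathcal B_x=\{x\text{ is spread}\}\setminus\big(A\cap\{t'=t\}\cap\mathcal E\big).$$
By Lemmas 1 and 2, $\mathbb P(\mathcal B_x)\le p:=2\exp(-\kappa^{2/3})$. On $A$, apply (7) given $\mathcal G$. Since $\nu_x=\nu/\delta$, the polytope $\delta Z_\nu$ has the law of $Z_{\nu_x}$. Both $R(x)$ and $Z$ have at most $N$ faces, so $\mathcal B_x$ adds an error of at most $CN^qp=o(1)$. ∎

### D. Counting All Polytopes

To pass from inputs to polytopes we divide by volume. We must therefore exclude extremely small polytopes.

Assume the hypotheses of Theorem 3 and put $\Gamma=e^{\sqrt\kappa}$, so that $N,M,1/\sigma\le\Gamma$. By induction on layers, every $z_j$ has Lipschitz constant at most $(2NM)^L\le\Gamma$. Each layer cuts an existing polytope into at most $(N+1)^d$ pieces, so there are at most $\Gamma^d$ polytopes. By (P3), $\lambda(\nu_x)\le C\Gamma^{5d}$.

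**Lemma 4.** *Let $0<\eta<1$. Except with probability $C\Gamma^{3d+2}\eta$, every polytope meeting the interior of $\Omega$ has volume at least $c(\eta/\Gamma)^d$.*

*Proof.* For $0\le k\le d$, cover each $k$-dimensional face of $\Omega$ by $C(\Gamma/\eta)^k$ balls of radius $\eta/\Gamma$. At a given center, successive conditioning shows that $k+1$ given neurons all have $|z_j|\le2\eta$ with probability at most $(2\eta/\sigma)^{k+1}$. Hence, outside an event of the stated probability, no point of a $k$-dimensional face of $\Omega$ has $k+1$ neurons with $|z_j|\le\eta$.

Let $R$ meet the interior of $\Omega$. A vertex of $R\cap\Omega$ in the relative interior of a $k$-dimensional face of $\Omega$ is a zero of at least $k$ neurons. So at every vertex, each $|z_j|$ is either zero or larger than $\eta$.

Choose $d+1$ affinely independent vertices. On $R$, each $z_j$ is affine, does not change sign, and is not identically zero. It therefore does not vanish at all chosen vertices, and $|z_j|>\eta/(d+1)$ at their centroid. Thus $R$ contains a ball of radius $\eta/((d+1)\Gamma)$. ∎

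*Proof of Theorem 3.* We have
$$H(\tau)=\int_{\Omega'}\frac{\mathbf 1_{\{R(x)\text{ has type }\tau\}}}{\operatorname{vol}R(x)}\,dx.$$
Take $\eta=\exp(-\kappa^{3/5})$, and split according to the event in Lemma 4. Since always $\int_\Omega dx/\operatorname{vol}R(x)\le\Gamma^d$,
$$\int_\Omega\mathbb E\Big[\mathbf 1_{\mathcal B_x}\frac{f(R(x))^q}{\operatorname{vol}R(x)}\Big]dx\le C\Gamma^q\Big(\Gamma^{4d+2}\eta+p\,(\Gamma/\eta)^d\Big)\le e^{-2\sqrt\kappa}. \tag{9}$$
By (6) and Hölder's inequality, $\mathcal B_x$ contributes at most $C\Gamma^{5d}p^{c}\le e^{-2\sqrt\kappa}$ to the corresponding expressions for $\delta Z$ on $A\cap\mathcal E$, and for $H^*$.

On $A$, apply (8) given $\mathcal G$, and integrate over $x$. This proves the first bound. For the second, (6) and Hölder's inequality give
$$\mathbb E\big[\mathbf 1_{\{\mathcal E,\ f(Z)\ge k\}}/\operatorname{vol}(\delta Z)\mid\mathcal G\big]\le Ce^{-ck}\lambda(\nu_x)\quad\text{on }A.$$
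Integrate and add (9). ∎

### E. After Training

*Proof of Theorem 4.* Condition on the layers before $l$. Let $h=h^{l-1}(x)$, assume $|h|\le K'\sqrt n$, and let $U$ be the Jacobian of $h^{l-1}$ at $x$. The pairs $(z_j,g_j)$ in layer $l$ are independent Gaussian vectors. In this proof, $c_1,c_2$ do not depend on $c_0$.

The vector of means of the $z_j$ has norm at most $(KK'+K)\sqrt n$. Their variances lie between $\sigma^2$ and $\sigma^2(1+K'^2)$. So at least half of the neurons belong to $S_l$ with probability at least a constant times $\delta$. By the Chernoff bound, $|S_l|\ge c_1\delta n$ except with probability $e^{-c\delta n}$. Note that $\delta n$ has order $n^{5/6}$.

Now condition also on $z^l$. The variables $g_j\cdot y$ are independent Gaussians with variance
$$\frac{\sigma^2}{n}\Big(|Uy|^2-\frac{(h\cdot Uy)^2}{n+|h|^2}\Big)\ge\frac{\sigma^2|Uy|^2}{n(1+K'^2)}.$$
Whatever its mean, a Gaussian exceeds half its standard deviation in absolute value with probability at least $1/2$. So for fixed $y$ with $|Uy|=1$, we have $\|y\|_l\ge2c_2\delta\sqrt n$ except with probability $e^{-c\delta n}$.

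Apply this on a $(1/n)$-net of the unit sphere in the range of $U$, with at most $(3n)^d$ points. If $\|W^l\|_{\rm op}\le M$, then $\|y\|_l\le M\sqrt n\,|Uy|$ for all $y$, so the net error is at most $M/\sqrt n$. Hence
$$\|y\|_l\ge c_2\delta\sqrt n\,|Uy|\quad\text{for all }y. \tag{10}$$
Since $|g_j\cdot y|\le M|Uy|$, condition (3) holds once $M\kappa\le c_2\delta\sqrt n$. This is true for $c_0=(c_2\sigma/M^2)^{2/3}$. In the first layer $U=\sqrt n\,\mathrm{Id}$, so $\|y\|\ge c_2\delta n|y|$ and $\|\cdot\|$ is a norm. A union bound over layers finishes the proof. ∎

*Proof of Theorem 5.* We argue along an arbitrary sequence of admissible parameters.

**Step 1: truncation.** The event that some $\|W^l\|_{\rm op}>M$ has exponentially small probability. All counts are polynomially bounded in $n$ and these norms, so this event contributes $o(1)$. We discard it. Then $\sum_j|g_j|^2\le Cn$.

Since $L$ is fixed, all $|h^l|\le C\sqrt n$ on $\Omega$ except with probability $e^{-cn}$. By Theorem 4 and (10), each $x\in\Omega$ is spread and satisfies $\|y\|\ge c\delta n|y|$, except with probability $e^{-cn^{5/6}}$. Add this exception to $\mathcal B_x$. The first bound in (9) is affine in $p$, so (9) remains valid after averaging over the weights.

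Given the weights and earlier neurons, $j\in S$ with probability at most $\delta/\sigma$. Thus
$$|\nu_x|/n=\sum_j|g_j|\,\mathbf 1_{\{j\in S\}}/(\delta n)$$
is a sum of terms in $[0,1]$ whose conditional means add up to at most $C$. It therefore has a bounded exponential moment. By (P3), $n^{-d}\lambda(\nu_x)$ has bounded moments, and it is at least $c$ outside $\mathcal B_x$.

It follows that $\sum_\tau H^*(\tau)\ge cn^d$ with probability tending to one, and that $\Lambda\le Cn^d$. The bound $C\log n$ follows from Theorem 3 and (9). The remaining conclusions will follow from the displayed estimate of Theorem 5 and (P1).

By (6) and (9), for every $q$ the variables $f(R(x))^q/(n^d\operatorname{vol}R(x))$ are uniformly integrable under $\mathbb P\otimes dx$. By Lemma 2, $n\operatorname{diam}R(x)$ is tight. The same holds for the Poisson cells. We may therefore fix a type $\tau$ and a cutoff $r$, and put
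$$F(P)=\mathbf 1_{\{P\text{ has type }\tau,\ \sup_{y\in P}|y|\le r\}}\min(r,1/\operatorname{vol}P),$$
$$\Phi(x)=F\big(n(R(x)-x)\big),\qquad \Psi(x)=\mathbf 1_{\{x\text{ is spread}\}}\,\mathbb E\big[F(Z_{\nu_x/n})\mid\nu_x\big].$$
It remains to prove that $\int_\Omega(\Phi-\Psi)\to0$ in $L^1$.

Let $\Phi_T(x)$ be the average of $\Phi$ over the ball of radius $T/n$ about $x$. For fixed $r$ and $T$, we have $\int_\Omega(\Phi-\Phi_T)=O(1/n)$. So it suffices to show, for each $x\in\Omega$, that
$$\lim_{T\to\infty}\limsup_{n\to\infty}\mathbb E|\Phi_T(x)-\Psi(x)|=0. \tag{11}$$

**Step 2: the boundaries near $x$ are almost straight.** Put
$$T'=T+r+1,\qquad \alpha_j=\frac{T'|g_j|+1}{n},\qquad Q=\sum_{j\in S}\alpha_j^2.$$
Then $\mathbb EQ\le(\delta/\sigma)\,\mathbb E\sum_j\alpha_j^2=O(\delta/n)$. Condition on the weights and on $\mathcal G$. By tightness and passage to subsequences, it suffices to treat conditionings along which $A$ holds, $\mathbb P(t'\ne t\mid\mathcal G)\to0$, $Q=O(\delta/n)$, and $\nu_x/n$ tends to a nondegenerate measure $\mu$. We may then compute with (R3).

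Let $W=(w_{ji})$, let $D$ be the diagonal matrix of the gates $\mathbf 1_{\{z_j(x)>0\}}$, and put $J=(\mathrm{Id}-WD)^{-1}W$. This matrix is strictly lower triangular, and its norm is bounded because $L$ is fixed. Define
$$I=\{j:|z_j(x)|\le\alpha_j\},\qquad \Delta_j=3\sum_{i\in I}|J_{ji}|\,\alpha_i .$$
Since $\max_j\alpha_j=O(n^{-1/2})=o(\delta)$, we have $I\subset S$. Each $\Delta_j$ is determined by earlier offsets, and $\mathbb E\Delta_j\le6\delta^{-1}\sum_{i\in S}|J_{ji}|\alpha_i^2$. Using (R3), $n\alpha_j\ge1$ and Cauchy–Schwarz,
$$\begin{aligned}
&\mathbb P\big(|z_j(x)|\le\alpha_j+\Delta_j\text{ for some }j\in S\setminus I\big)+\mathbb E\sum_{j\in I}n\Delta_j\\
&\qquad\le\frac{24n}{\delta^2}\sum_{i,j\in S}\alpha_j|J_{ji}|\alpha_i^2\le\frac{CnQ^{3/2}}{\delta^2}=O\big((\delta n)^{-1/2}\big).
\end{aligned}$$
Also $\mathbb E\max_j\Delta_j\le CQ/\delta=O(1/n)$, while $|z_j(x)|\ge\delta$ outside $S$. So with probability tending to one,
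$$\max_{j\in I}\Delta_j=o(1/n),\qquad |z_j(x)|>\alpha_j+\Delta_j\ \text{ for all }j\notin I. \tag{12}$$

Put $\ell_j(y)=z_j(x)+g_j\cdot y$. If the gates $D'$ differ from $D$ only on $I$, the affine pre-activations $\ell'$ computed with these gates satisfy
$$\ell'=\ell+J(D'-D)\ell'.$$
On $|y|\le T'/n$, induction over neurons gives $|\ell'_j-\ell_j|\le\Delta_j$ for all $j$, and $|\ell_j'|\le3\alpha_j$ for $j\in I$. By (12), no neuron outside $I$ changes sign in this ball. Within the ball, every polytope is thus cut out by affine functions within $o(1/n)$ of the $\ell_j$, $j\in I$.

Neurons with very small gradient cause no difficulty. By (R3) and $\mathbb E|S|=O(\delta n)$, except with probability $O(\zeta)$ all $|z_j(x)|>\zeta/n$. Then neurons with $|g_j|\le\zeta/(2T')$ do not change sign in the ball. After scaling space by $n$, the hyperplanes of the other neurons in $I$ move by $o(1)$. We let $\zeta\to0$ after $n\to\infty$.

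**Step 3: averaging.** By the proof of Lemma 3, the scaled hyperplanes $\{\ell_j=0\}$ converge in law to the Poisson process with measure $\mu$. Let $P(y)$ be the cell of that process containing $y$. For each $y$, the value $F(P(y)-y)$ is almost surely continuous under small movements of the hyperplanes. By Step 2 and bounded convergence, $\Phi_T(x)$ converges in law to the average of $F(P(y)-y)$ over $|y|\le T$. Also $\Psi(x)\to\mathbb EF(Z_\mu)$, which is the mean of this average.

The values at $y$ and $y'$ become independent if we delete the hyperplanes that meet both balls of radius $r$ about these points. Their covariance is therefore at most
$$C_r\,\mu\{u:|u\cdot(y-y')|\le2r\}.$$
Averaging over $y$ and $y'$ bounds the variance by $C_r|\mu|/T$. Since $\mathbb E|\nu_x|\le Cn$, this proves (11). ∎

### F. Initialization

*Proof of Corollary 1.* The inequalities follow from Theorem 2 with $q=d$ and (P4).

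For equality, take $W^l_*=0$, $b^l=0$ and $x=0$. By Theorem 4, the origin is spread with probability tending to one. Let $U^l$ be the Jacobian of $h^l$. We claim that, in probability, $|h^l|^2/n$ converges,
$$(U^l)^{\top}h^l/n\to0,\qquad (U^l)^{\top}U^l/n\to(\sigma^2/2)^l\,\mathrm{Id}.$$
This holds for $l=0$. Given the earlier layers, the pairs $(z_j,g_j)$ in the next layer are independent, identically distributed centered Gaussians. By the induction hypothesis, in the limit $g_j$ is isotropic and independent of $z_j$. The law of large numbers completes the induction.

Given the earlier layers and $S_l$, the vectors $g_j$ with $j\in S_l$ are thus independent, with bounded second moments and a common law tending to an isotropic Gaussian. Their number tends to infinity. Hence $\nu_x/|\nu_x|$ tends to the uniform measure in probability. The bounded function $\nu\mapsto\mathbb Ef_0(Z_\nu)$ is scale invariant, and it is continuous by the proof of Lemma 3. Now apply (P4). ∎

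**Remark 1. The role of low rank.** The laws $p_\tau$ and $\bar p_\tau$ are unchanged when one invertible linear map is applied to all gradients. Thus ill-conditioning of the gradients does not by itself simplify the polytopes, and simplicity after training does not require the low-rank assumption of [1].

**Remark 2. Scope.** The theorems apply to any optimizer followed by a Gaussian perturbation of the stated size. They do not cover an unperturbed iterate of gradient descent, and Section IV shows that such a result would have to use the dynamics. The limit laws are for fixed $d$, and the law for a single network is for fixed depth. We have not optimized constants or exponents.

## VII. Conclusion

We have identified the asymptotic law of the polytopes of a smoothed ReLU network with arbitrary weights. It is a mixture of laws of Poisson hyperplane cells. This accounts for the small face numbers observed around inputs and for the mean $2d$, and it places Gaussian initialization at the top of the possible range of expected vertex numbers. Two questions remain: whether the randomness of initialization can replace the added noise under gradient descent, and whether Theorem 5 extends to all the depths allowed in Theorem 3.
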